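# Limits of Dwell-time Conditions for Networks with Different Impulse Time Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers networks of $n$ impulsive subsystems that jump at unrelated times. The subsystems have exponential ISS-Lyapunov functions with stable flows, possibly destabilizing jumps, and linear gains satisfying the small-gain condition. The additive condition of Dashkovskiy and Feketa overestimates the critical common dwell time of these data by a factor of at most $\chi n$, where $\chi$ is the ratio of the largest to the smallest flow rate. We give a polynomial-time test with factor $O(\chi n/\log n)$ and prove that, under the Exponential Time Hypothesis, none has factor $o(\chi n/\log n)$. The lower bound holds even for explicitly given positive linear networks. Without any complexity assumption, a linear matrix inequality that is jointly affine in the jump rates and its auxiliary variables needs size $2^{n^{\Omega(\varepsilon)}}$ to reach the factor $\chi n^{1-\varepsilon}$. For two subsystems with arbitrary minimum dwell times we find the exact condition, up to cases of equality, and show that no finite formula in arithmetic operations, exponentials and logarithms expresses it.

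## 1. Introduction

An impulsive system follows a differential equation and is reset at prescribed instants. Its input-to-state stability (ISS), in the sense of Sontag (1989), is usually verified with a Lyapunov function and a dwell-time condition that weighs the jumps against the flow (Hespanha et al., 2008).

Small-gain theorems for subsystems that jump simultaneously were proved by Dashkovskiy et al. (2012) and Dashkovskiy and Mironchenko (2013). Dashkovskiy and Feketa (2016) allowed two subsystems to have different impulse time sequences; see also Dashkovskiy and Feketa (2017). Their condition adds up the jumps of the subsystems and compares the sum with the slowest flow rate. Liberzon et al. (2014) and Mironchenko et al. (2018) attach clocks to the subsystems, which absorbs jumps at the price of larger gains.

These conditions are sufficient, and Dashkovskiy and Feketa (2016) asked how the influences of different parts of a network could be estimated precisely. Negative results are known for general families of matrices: the joint spectral radius is hard to approximate (Tsitsiklis and Blondel, 1997), and absolute stability of desynchronized systems has no semialgebraic criterion (Kozyakin, 1990). We know of no lower bound on the conservatism of dwell-time tests for small-gain networks.

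The aim of this paper is to determine how far the additive condition can be improved. We work with stable flows, linear gains and minimum dwell times. For a common dwell time, a polynomial-time test can improve the worst-case conservatism bound by a factor of order $\log n$ (Theorem 1). Under the Exponential Time Hypothesis it can gain no more (Theorem 2). A slightly weaker bound holds unconditionally for linear matrix inequalities (LMIs) affine in the jump rates (Theorem 3). For two subsystems the exact condition depends on rational approximations of the ratio of the dwell times (Theorem 4).

Several tools are borrowed. The comparison with paths in Section 3 is a standard max-plus argument (Baccelli et al., 1992). Theorem 1 uses colour-coding (Alon et al., 1995). Chaining instances of the two disjoint paths problem is the idea of Björklund et al. (2004) for longest directed cycles. Theorem 3 rests on Lee et al. (2015). Arithmetic effects related to Theorem 4 occur in heap models with two pieces (Mairesse and Vuillon, 2002).

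Section 2 gives a motivating example, and Section 3 defines tests and their conservatism. Section 4 presents the improved test and Section 5 the lower bounds. Section 6 treats two subsystems. A discussion closes the paper.

## 2. Motivation

Suppose that the Lyapunov function of subsystem $i$ decays at rate $c_i>0$ and grows by at most the factor $e^{a_i}\ge1$ at an impulse. Let its impulses be at least $\tau_i$ apart, and let the small-gain condition hold. The *additive condition* is

$$\sum_{i=1}^n \frac{a_i}{\tau_i}<\min_i c_i. \tag{1}$$

For $n=2$ this is what Theorem 2 of Dashkovskiy and Feketa (2016) requires of such sequences, with $a_i=-\hat d_i$. It makes no use of the margin in the small-gain condition.

**Example 1.** Place $n$ subsystems on a directed ring, with $c_i=1$, $a_i=\ln2$, $\tau_i=\tau$ and all gains equal to $\gamma<1$. Condition (1) requires $\tau>n\ln2$. We show in Section 4 that the true threshold for these data is

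$$\ln2+(n-1)\max\{0,\ln(2\gamma)\}.$$

For $\gamma$ close to $1$, condition (1) is almost exact, since a peak can travel round the ring and be doubled at every stop. For $\gamma\le1/2$ it is too strong by the factor $n$. □

One may hope for a general condition that tells these two situations apart. We will see that this hope largely fails.

## 3. Networks and Dwell-time Tests

Consider the network

$$\begin{cases}\dot x_i(t)=f_i(x(t),u(t)), & t\notin\mathbb T_i,\\ x_i(t)=g_i(x^-(t),u^-(t)), & t\in\mathbb T_i,\end{cases}\qquad i=1,\dots,n, \tag{2}$$

with $x=(x_1,\dots,x_n)$ and locally Lipschitz $f_i$. All signals are right-continuous and have left limits. Let $\mathcal S(\tau_1,\dots,\tau_n)$ be the class of families of sets $\mathbb T_i\subset(t_0,\infty)$ in which distinct elements of $\mathbb T_i$ are at least $\tau_i>0$ apart. No relation between different sets is assumed. We write $\mathcal S(\tau)$ if all $\tau_i$ equal $\tau$.

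The network is *uniformly ISS* over a class if all solutions exist globally and satisfy

$$|x(t)|\le\max\{\beta(|x(t_0)|,t-t_0),\ \tilde\gamma(\|u\|_{[t_0,t]})\},$$

with the same $\beta\in\mathcal{KL}$ and $\tilde\gamma\in\mathcal K_\infty$ for the whole class.

**Definition 1.** *Data* $\mathcal D$ consist of flow rates $c_i>0$, jump rates $a_i\ge0$ and gains $\gamma_{ij}\ge0$, with $\gamma_{ii}=0$, such that the product of the gains along every cycle is less than $1$. Network (2) *has data* $\mathcal D$ if there are locally Lipschitz, positive definite, radially unbounded functions $V_i(x_i)$ and $\gamma_0\in\mathcal K_\infty$ such that, with $G_i=\max\{\max_j\gamma_{ij}V_j(x_j),\gamma_0(|u|)\}$,

$$V_i(x_i)\ge G_i\ \Longrightarrow\ \nabla V_i(x_i)\cdot f_i(x,u)\le-c_iV_i(x_i) \tag{3}$$

for almost all $x$ and all $u$, and

$$V_i(g_i(x,u))\le\max\{e^{a_i}V_i(x_i),G_i\} \tag{4}$$

for all $x$ and $u$.

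On the open set $V_i>G_i$, continuity of $f_i$ extends (3) to the generalized directional derivative at every point (Clarke, 1983). Hence it can be used along solutions.

**Definition 2.** Dwell times $\tau_1,\dots,\tau_n$ are *safe* for $\mathcal D$ if every network with data $\mathcal D$ is uniformly ISS over $\mathcal S(\tau_1,\dots,\tau_n)$. The *critical dwell time* $\tau^*(\mathcal D)$ is the infimum of the safe common dwell times $\tau$.

**Definition 3.** A *test* accepts or rejects pairs $(\mathcal D,\tau)$. It has *conservatism* $K$ if it accepts only when $\tau$ is safe, and accepts whenever $\tau>K\tau^*(\mathcal D)$.

In statements about running time, $c_i$, $a_i$, $\tau$ and the logarithms of the nonzero gains are rational. We put $\chi=c_{\max}/c_{\min}$ and $z^+=\max\{z,0\}$.

A *route* starts at one of the nodes $1,\dots,n$ and consists of finitely many moves of three kinds.

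| Move | Duration | Value |
|---|---|---|
| wait at node $i$ | $h\ge0$ | $-c_ih$ |
| transfer $j\to i$, where $\gamma_{ij}>0$ | $0$ | $\ln\gamma_{ij}$ |
| impulse at the current node $i$ | $0$ | $a_i$ |

The duration $|\pi|$ and the value $\operatorname{val}\pi$ of a route $\pi$ are the sums over its moves. A route is *admissible* if any two impulses at the same node $i$ are at least $\tau_i$ apart. A closed route of positive duration is *repeatable* if its periodic repetition is admissible.

**Lemma 1.**

(a) If there are $\mu,\lambda>0$ with $\operatorname{val}\pi\le\mu-\lambda|\pi|$ for all admissible routes, the dwell times are safe.

(b) If some repeatable route has positive value, they are not safe.

*Proof.* (a) Write $V_i(t)$ for the values along a solution. Fix $t$ and put $\bar u=\gamma_0(\|u\|_{[t_0,t]})$. We estimate $V_i(t)$ by building a route backwards in time.

Suppose we have to estimate $V_i(t')$, where $t'$ lies in an interval between successive impulse times of the network. At the right end of this interval we use left limits. Let $t''\le t'$ be the last time in the interval at which $V_i\le\max\{\max_j\gamma_{ij}V_j,\bar u\}$, or the left end if there is no such time. By (3), $V_i(t')\le e^{-c_i(t'-t'')}V_i(t'')$, and we record a wait.

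In the first case, either $V_i(t'')\le\bar u$ and we stop, or $V_i(t'')\le\gamma_{ij}V_j(t'')$ and we record a transfer and continue with $j$. In the second case we have reached $t_0$, where we stop, or an impulse time. If that time is not in $\mathbb T_i$, we pass to the left limit without a move. Otherwise (4) lets us stop with the bound $\bar u$, or pass to a left limit by one impulse or one transfer.

There are finitely many impulse times in $[t_0,t]$, so a construction that never stops makes infinitely many transfers. The product of their gains then tends to zero, and $V_i(t)=0$. If the construction stops, it yields an admissible route. In all cases

$$V_i(t)\le e^{\mu}\max\Big\{e^{-\lambda(t-t_0)}\max_jV_j(t_0),\ \bar u\Big\}.$$

This gives global existence and uniform ISS.

(b) For $\kappa>0$ consider the scalar subsystems

$$\dot x_i=-c_ix_i+\kappa\Big(\max_j\gamma_{ij}|x_j|-|x_i|\Big)^+,\qquad x_i=e^{a_i}x_i^-.$$

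They have data $\mathcal D$ with $V_i=|x_i|$. The nonnegative orthant is invariant, and there $\dot x_i\ge-c_ix_i$ and $\dot x_i\ge-(c_i+\kappa)x_i+\kappa\gamma_{ij}x_j$. Therefore

$$x_i(t+\eta)\ge(1-e^{-\kappa\eta})e^{-c_{\max}\eta}\gamma_{ij}x_j(t).$$

Give each transfer and each impulse of the route an extra duration $\eta$, and repeat the route periodically. The resulting impulse times are admissible. Choose first $\eta$ small and then $\kappa$ large. Each period then multiplies the coordinate of the starting node by at least a fixed number greater than $1$. □

**Remark 1.** The transfers of a route have total value bounded above, because every cycle has negative value. Hence Lemma 1(a) proves (1) for all $n$. Lemma 1(b), applied to one node, gives $\tau^*\ge a_i/c_i$. So the additive test has conservatism at most $\chi n$.

## 4. An Improved Dwell-time Condition

Fix $1\le k\le n$. Let $W_{ij}$ be the largest value of a route from $i$ to $j$ that has no waits and at most $k$ impulses, all at distinct nodes. Put $W_{ij}=-\infty$ if there is no such route. Let $\rho_k$ be the largest mean weight of a cycle of the matrix $W$, loops included. Since $W_{ii}\ge a_i$, we have $\rho_k\ge0$.

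**Theorem 1.** *The test $c_{\min}\tau>\lceil n/k\rceil\rho_k$ has conservatism $\chi\lceil n/k\rceil$. Its running time is $2^{O(k)}$ times a polynomial in the input length. In particular, there is a polynomial-time test with conservatism $O(\chi n/\log n)$.*

*Proof.* Take a cycle of $W$ with mean $\rho_k$. Perform the corresponding routes in turn, each followed by a wait of duration $\tau$. The result is repeatable, and its value is positive if $c_{\max}\tau<\rho_k$. Hence $\tau^*\ge\rho_k/c_{\max}$, and the test accepts whenever $\tau>\chi\lceil n/k\rceil\tau^*$.

Now cut an admissible route $\pi$ into $\lfloor|\pi|/\tau\rfloor+1$ half-open time windows of length $\tau$. In each window a node has at most one impulse. The window therefore splits into $\lceil n/k\rceil$ consecutive pieces, possibly empty, with at most $k$ impulses each. Without its waits, a piece from $i$ to $j$ has value at most $W_{ij}$. A walk of $m$ steps has $W$-weight at most $m\rho_k+C$, with $C$ independent of the walk. Thus

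$$\operatorname{val}\pi\le C+\lceil n/k\rceil\,(|\pi|/\tau+1)\,\rho_k-c_{\min}|\pi|.$$

By Lemma 1(a), an accepted $\tau$ is safe.

It remains to compute $\rho_k$. Let $D_{ij}$ be the largest value of a sequence of transfers from $i$ to $j$. Finding it is a shortest-path problem, and $D_{ii}=0$. In time $2^{O(k)}n^{O(1)}$ one can list maps $\varphi:\{1,\dots,n\}\to\{1,\dots,k\}$ such that every set of at most $k$ nodes is mapped injectively by one of them (Alon et al., 1995). For each $\varphi$ and $i$, and for $S\subset\{1,\dots,k\}$, compute

$$E(\emptyset,j)=D_{ij},\qquad E(S,j)=\max_{v:\ \varphi(v)\in S}\big\{E(S\setminus\{\varphi(v)\},v)+a_v+D_{vj}\big\}.$$

Then $W_{ij}$ is the maximum of $E(S,j)$ over $S$ and $\varphi$. The algorithm of Karp (1978) gives $\rho_k$. For the last assertion take $k=\lceil\log_2n\rceil$. □

**Example 1 (revisited).** Here $\chi=1$, so $\tau^*=\rho_n$. Impulses at $m$ distinct nodes need at least $m-1$ transfers. Hence $W_{ij}\le\ln2+(n-1)(\ln2\gamma)^+$. Equality holds for $j=i$ if $\gamma\le1/2$, and for the predecessor $j$ of $i$ otherwise. These entries form cycles, which gives the stated threshold. □

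## 5. Lower Bounds

Both lower bounds use one construction. Let $H$ be a directed graph without loops, with $s$ vertices, two distinct terminals $\alpha,\omega$, and vertex weights $b_v\ge-1$. For a path $P$ put $b(P)=\sum_{v\in P}b_v$.

Take $k$ copies of $H$ and one more node $o$. Add arcs from $o$ to the first copy of $\alpha$, from each copy of $\omega$ to the next copy of $\alpha$, and from the last copy of $\omega$ to $o$. This graph has $n=ks+1$ nodes. Given $\theta>0$ and $\chi\ge1$, define data as follows.

- A copy of the vertex $v$ has flow rate $\chi$ and jump rate $\theta(1+b_v)$. Every arc entering it has gain $e^{-\theta}$.
- The node $o$ has flow rate $1$ and jump rate $0$. The arc entering it has gain $1$.

All other gains are zero. The small-gain condition holds, since every cycle contains an arc of gain $e^{-\theta}$.

**Lemma 2.**

(a) $\tau^*\ge k\theta\,b(P)$ for every simple path $P$ from $\alpha$ to $\omega$ in $H$.

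(b) If $\sum_vb_v^+\le1$ and $b(P)\le0$ for all such paths, then $\tau^*\le6\theta/\chi$.

*Proof.* (a) Start at $o$, follow $P$ in every copy with an impulse at each vertex, return to $o$, and wait there for the time $\tau$. This route is repeatable and has value $k\theta\,b(P)-\tau$.

(b) Let $\tau>6\theta/\chi$. Cut an admissible route at its visits to $o$ into excursions. Consider the part of one excursion that lies in a half-open time window of length $\tau$, and ignore its waits. It meets the copies in increasing order and has at most one impulse at each vertex. Charge every transfer to the vertex that it enters.

Suppose this part enters a copy from outside, visits the vertex set $U$ there, and makes $|U|+j$ visits in total. The copy contributes at most

$$\theta\sum_{v\in U}(1+b_v)-\theta(|U|+j)=\theta\Big(\sum_{v\in U}b_v-j\Big).$$

This is always at most $\theta$. It is at most $0$ if the copy is crossed from $\alpha$ to $\omega$, because then either $j\ge1$ or $U$ is the vertex set of a simple path between the terminals. A copy in which the part starts contributes at most $2\theta$, since its first visit is free. So the whole part contributes at most $3\theta$.

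An excursion of duration $h$ therefore has value at most $3\theta(h/\tau+1)-\chi h$. For $h\ge\tau$ this is at most $-(\chi-6\theta/\tau)h$. A complete excursion from $o$ to $o$ with $h<\tau$ lies in one window and crosses all copies, so its value is at most $-\chi h$. At most two excursions are incomplete. Lemma 1(a) applies with $\mu=6\theta$ and $\lambda=\min\{1,\chi-6\theta/\tau\}$. □

We use the Exponential Time Hypothesis (ETH) in the following form: for some $\delta>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$. This is equivalent to the usual form (Impagliazzo et al., 2001).

**Theorem 2.** *Let $\chi=\chi(n)\ge1$ be an integer computable in time polynomial in $n$. Consider tests for data with $c_{\max}/c_{\min}=\chi(n)$.*

*(a) If a polynomial-time test has conservatism $\chi n^{1-\varepsilon}$ for some $\varepsilon>0$, then $\mathrm P=\mathrm{NP}$. If such a test exists that may guess a certificate of polynomial size, then $\mathrm{NP}=\mathrm{coNP}$.*

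*(b) Under ETH, no polynomial-time test has conservatism $o(\chi n/\log n)$.*

*(c) Both statements remain true if the test receives an explicit positive linear network with scalar subsystems and rational coefficients, having such data with $V_i=|x_i|$, and if safety and $\tau^*$ refer to this network alone.*

*Proof.* Fortune et al. (1980) reduce 3-SAT with $m$ clauses to the existence of two vertex-disjoint paths, between given pairs of terminals, in a directed graph with $O(m)$ vertices; see also Björklund et al. (2004). Join the end terminal of the first pair to the start terminal of the second through a new vertex $w$. We obtain a graph $H$ with $s=O(m)$ vertices in which a simple path from $\alpha$ to $\omega$ through $w$ exists exactly when the formula is satisfiable.

Put $b_w=1$, all other $b_v=0$, and $\theta=1$. By Lemma 2, $\tau^*\ge k$ for a satisfiable formula and $\tau^*\le6/\chi$ otherwise. A test with conservatism

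$$K\le\chi k/50 \tag{5}$$

therefore accepts $\tau=k/5$ exactly when the formula is unsatisfiable.

(a) We may assume $\varepsilon<1$. Take $k=s^\nu$ with a fixed integer $\nu>1/\varepsilon$. Then $n\le2s^{\nu+1}$ and $n^{1-\varepsilon}=o(k)$, so (5) holds for large $s$. The construction takes polynomial time. The test thus decides unsatisfiability or, in the second case, gives short certificates for it.

(b) Fix $\delta>0$ and take $k=\lceil2^{\delta s}\rceil$. Then $n/\log_2n\le2k/\delta$, so (5) holds for large $s$. The formula is decided in time $n^{O(1)}=2^{O(\delta m)}$, with a constant independent of $\delta$. Since $\delta$ is arbitrary, ETH fails.

(c) Use the same graph and weights with $\theta=J\ln2$, where $J=12s^2+2\lceil\log_2\chi\rceil$. Then $\theta\ge8s^2+2\ln\chi$. Consider

$$\dot x_i=c_i\Big(-2x_i+\frac1s\sum_j\gamma_{ij}x_j\Big),\qquad x_i=e^{a_i}x_i^-.$$

The coefficients are rational and have polynomial length. Every node has at most $s$ incoming arcs, so (3) and (4) hold with $V_i=|x_i|$. For an unsatisfiable formula, the critical dwell time of this network is thus at most $6\theta/\chi$.

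For a satisfiable formula, follow the route of Lemma 2(a) along a path through $w$, but allow the time $h=s/\chi$ for each transfer. For nonnegative solutions, variation of constants gives

$$x_i(t+h)\ge e^{-2\chi h}\,\frac{c_ih}{s}\,\gamma_{ij}x_j(t)=e^{-2s}\,\frac{c_i}{\chi}\,\gamma_{ij}x_j(t).$$

There are at most $n\le2ks$ transfers, and $c_i=\chi$ except at $o$. One period therefore multiplies $x_o$ by at least

$$\exp(k\theta-2sn-\ln\chi-2\tau)\ge\exp(k\theta/2-2\tau).$$

The network is unstable for $\tau<k\theta/4$. Finally, $\tau=kJ/8$ lies strictly between $6k\theta/50$ and $k\theta/4$. Under (5) the test again accepts exactly the unsatisfiable formulas, and the arguments for (a) and (b) apply. □

The next bound needs no complexity assumption. Fix the flow rates, the gains and $\tau$. An *LMI test of size $r$* accepts the vector $a$ of jump rates if $F(a,\zeta)\succeq0$ for some real vector $\zeta$. Here $F$ is an affine map into the symmetric $r\times r$ matrices. Its coefficients may depend on the fixed quantities in any way. A strict inequality is also allowed.

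Condition (1) is such a test. So is its combination with clocks in the manner of Mironchenko et al. (2018). There one replaces $a_i,c_i,\gamma_{ij}$ by $a_i-l_i,\ c_i-l_i/\tau,\ e^{l_i}\gamma_{ij}$. The resulting conditions are linear in $a$, $l$ and the logarithms of the small-gain scaling constants.

**Theorem 3.** *Let $0<\varepsilon<1$. For all sufficiently large $n$ and every $\chi\ge1$, there are flow rates with ratio $\chi$, gains and a dwell time for which every LMI test with conservatism $\chi n^{1-\varepsilon}$ has size at least $2^{n^{\varepsilon/64}}$.*

The proof uses two results of Lee et al. (2015, Theorems 3.8 and 5.3), the second of which builds on Grigoriev (2001). The *psd rank* of a matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(X_iY_j)$ with positive semidefinite $r\times r$ matrices $X_i,Y_j$. A *pseudo-density of degree $m$* is a function $\Psi$ on $\{0,1\}^m$ with $\mathbb E\Psi=1$ and $\mathbb E\,\Psi\phi^2\ge0$ for all polynomials $\phi$ of degree at most $m/2$. Averages are uniform, and $|y|$ is the number of ones in $y$.

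- Let $\psi:\{0,1\}^m\to[0,1]$ and $N\ge2m$. Suppose that $\mathbb E\,\Psi\psi<-\eta$ for such a $\Psi$ and some $\eta\in(0,1]$. Then the matrix with entries $\psi(y_S)$, indexed by the $m$-element sets $S\subset\{1,\dots,N\}$ and by $y\in\{0,1\}^N$, has psd rank at least
$$\Big(\frac{C\eta N}{m^3\|\Psi\|_\infty\log N}\Big)^{m/4}\Big(\frac{\eta}{\|\Psi\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\psi}, \tag{6}$$
where $C>0$ is an absolute constant.
- For odd $m\ge3$ there is such a $\Psi$ with $\|\Psi\|_\infty\le m^{3/2}$ and $\mathbb E\,\Psi\cdot(|y|-m/2)^2=0$.

We apply them to $\psi(y)=m^{-2}\big((|y|-m/2)^2-1/8\big)$, with $\eta=1/(9m^2)$ and $m$ the largest odd integer not exceeding $N^{1/7}$. Shifted functions of this kind are also used by Gharibian et al. (2026). The first base in (6) is at least of order $N^{1/14}/\log N$, and the last two factors are at least $m^{-O(1)}$. Hence the psd rank is at least $2^m$ for large $N$.

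*Proof of Theorem 3.* Put $N=\lfloor n^{\varepsilon/9}\rfloor$ and choose $m$ as above.

*The graph.* Take the $M=N(N-1)$ clauses $y_i\vee y_j$ and $\neg y_i\vee\neg y_j$, $i<j$, numbered from $1$ to $M$. We use the textbook Hamiltonian path construction (Sipser, 2013). The graph $H$ has the following parts.

- There are junctions $z_0=\alpha,z_1,\dots,z_N=\omega$.
- For each variable $y_i$ there is a row $v_{i,0},\dots,v_{i,3M+2}$, with arcs in both directions between consecutive vertices. Both ends of the row have an arc from $z_{i-1}$ and an arc to $z_i$.
- For clause $l$ there is a vertex $w_l$. It has arcs $v_{i,3l-1}\to w_l\to v_{i,3l}$ if the clause contains $y_i$, and the reversed arcs if it contains $\neg y_i$.

Then $s\le3N^3$. For an assignment $y$, traverse row $i$ upwards if $y_i=1$ and downwards otherwise, making one detour through each satisfied clause. Call this path $P_y$.

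Conversely, let a simple path $P$ from $\alpha$ to $\omega$ contain all junction and row vertices. Each vertex $v_{i,3l+1}$ has only two neighbours, so it is adjacent to both on $P$. Suppose that $P$ enters $w_l$ from one vertex $v$ of the pair $\{v_{i,3l-1},v_{i,3l}\}$, and let $v'$ be the other. Both path-neighbours of $v$ are then determined, and neither is $v'$. The second path-neighbour of $v'$ must therefore be $w_l$.

Thus each visit to a clause vertex is a detour replacing one row arc. Removing the detours leaves a path that traverses each row in one direction, and so defines an assignment. Every clause visited by $P$ is satisfied by this assignment.

*The weights.* Put $\delta=1/(sM)$ and $\Theta=\binom m2+(m^2-1)/4\le M$. For an $m$-element set $S$ define weights $b^S$ as follows.

- A clause with both variables in $S$ has weight $\delta$. The other clauses have weight $0$.
- Each of the $s_0$ junction and row vertices other than $\alpha$ has weight $M\delta$.
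- The vertex $\alpha$ has weight $-(s_0M+\Theta)\delta$.

Since $s_0+1\le s$, all weights are at least $-1$, and their positive parts sum to at most $1$. An assignment $y$ satisfies $\binom m2+|y_S|(m-|y_S|)$ of the clauses inside $S$. Therefore

$$b^S(P_y)=-\delta\big((|y_S|-m/2)^2-1/4\big)\le0, \tag{7}$$

because $m$ is odd. A simple path containing all junction and row vertices has weight at most $b^S(P_y)$ for its assignment $y$. A path missing one of them has weight at most $-\Theta\delta$. So $b^S$ satisfies the hypotheses of Lemma 2(b).

*The test.* Take $\theta=1$, $k=\lfloor(n-1)/s\rfloor$ and $\tau=k\delta/8$. Add isolated nodes with flow rate $1$ and jump rate $0$ to reach exactly $n$ nodes; this does not affect Lemma 2. For large $n$,

$$\tau\ge\frac{n}{16s^2M}\ge\frac{n^{1-8\varepsilon/9}}{144}>6n^{1-\varepsilon}.$$

By Lemma 2(b), a test with conservatism $\chi n^{1-\varepsilon}$ accepts the jump rates given by every $b^S$.

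Substitute the jump rates $1+b_v$ into $F$ and append the constraints $b_v\ge-1$. This gives an LMI $G(b,\zeta)\succeq0$ of size $r+s$. Let $Z$ be its solution set. By Lemma 2(a), the affine function $\phi_y(b)=\delta/8-b(P_y)$ is nonnegative on $Z$. For a strict LMI this follows by continuity, since every point of $Z$ is then a limit of points with $F\succ0$.

We now use the usual factorization argument (Gouveia et al., 2013). Restrict the variables to the affine hull of $Z$, and restrict $G$ to its range at a relative interior point of $Z$. The LMI becomes strictly feasible. Semidefinite duality then gives $\mu_y\ge0$ and $Y_y\succeq0$ such that

$$\phi_y(b)=\mu_y+\operatorname{tr}\big(G(b,\zeta)Y_y\big)\quad\text{on }Z.$$

Choose $\zeta^S$ with $(b^S,\zeta^S)\in Z$. Evaluating at these points shows that the matrix $\phi_y(b^S)$ has psd rank at most $r+s+1$. By (7), $\phi_y(b^S)=\delta m^2\psi(y_S)$. Hence $r+s+1\ge2^m$. Since $m\ge n^{\varepsilon/63}/2$ for large $n$, the claim follows. □

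## 6. Two Interconnected Systems

We return to $n=2$, the setting of Dashkovskiy and Feketa (2016), and allow different dwell times $\tau_1\le\tau_2$. Let $\gamma_{12},\gamma_{21}>0$ and put

$$L=-\ln(\gamma_{12}\gamma_{21})>0,\qquad c=\min\{c_1,c_2\},\qquad\sigma=\min\{L,(c_1-c)\tau_1\},$$

$$A=a_1-\sigma,\qquad\ell=L-\sigma,\qquad T_{p,q}=\max\{p\tau_1,q\tau_2\}.$$

**Theorem 4.** *The dwell times are safe if*

$$a_2<c_2\tau_2, \tag{8}$$

$$\frac{A}{\tau_1}+\frac{(a_2-\ell)^+}{\tau_2}<c, \tag{9}$$

*and, for all integers $p\ge0$ and $q\ge1$,*

$$(p+1)A+(q+1)a_2-q\ell<c_2\tau_2+cT_{p,q}. \tag{10}$$

*If one of these inequalities is strictly reversed, the dwell times are not safe.*

*Proof.* Let $\Delta_{p,q}$ be the right side of (10) minus its left side.

*Sufficiency.* Extend an admissible route so that it begins with an impulse at node 2, and ends with two such impulses separated by a wait at node 2. This changes its value and duration by bounded amounts. Cut the route after each impulse at node 2 into *gaps*. Apart from the initial impulse, each piece is a gap of duration at least $\tau_2$.

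An *excursion* runs from a transfer $2\to1$ to the next transfer $1\to2$. If it has duration $h$ and contains $j\ge0$ impulses, then $(c_1-c)h\ge(j-1)\sigma$. Its value therefore satisfies

$$ja_1-L-c_1h\le jA-\ell-ch. \tag{11}$$

If $A<0$, then $\sigma>0$ and so $c=c_2$. By (11), a gap of duration $h$ has value at most $a_2-c_2h\le-(c_2-a_2/\tau_2)h$. Now (8) and Lemma 1(a) finish the proof.

Let $A\ge0$. Call a gap *quiet* if it contains no excursion. Group the gaps into blocks, each consisting of $q\ge0$ non-quiet gaps of total duration $h$, followed by one quiet gap of duration $h'$. For $q=0$ the block has value at most $-(c_2-a_2/\tau_2)h'$.

For $q\ge1$ put $p=\lfloor h/\tau_1\rfloor$. Then $h\ge T_{p,q}$. The block has at least $q$ excursions and at most $p+1$ impulses at node 1. By (11) its value is at most

$$-\Delta_{p,q}-c(h-T_{p,q})-c_2(h'-\tau_2).$$

By (9), $\Delta_{p,q}\ge\lambda_0T_{p,q}-C$ for some $\lambda_0>0$ and $C$. By (10), every $\Delta_{p,q}$ is positive. Only finitely many pairs have $T_{p,q}$ below a given bound. Hence $\Delta_{p,q}\ge\lambda(T_{p,q}+\tau_2)$ for some $\lambda>0$, and we may take $\lambda\le\min\{c,c_2-a_2/\tau_2\}$. Every block then has value at most $-\lambda(h+h')$, and Lemma 1(a) applies.

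*Necessity.* If (8) is reversed, stay at node 2 and repeat its impulse with period $\tau_2$.

Suppose $\Delta_{p,q}<0$, and write $T=T_{p,q}$. Place impulses of node 2 at $0,T/q,\dots,T$, and impulses of node 1 at $0,\tau_1,\dots,p\tau_1$. Assign each impulse of node 1 to one of the $q$ gaps containing it. After time $T$, wait at node 2 for the time $\tau_2$. This schedule is repeatable because $\tau_1\le\tau_2$. Choose the excursions as follows.

- If $c_1\le c_2$, spend each of the $q$ gaps entirely at node 1.
- If $c_1>c_2$ and $\sigma<L$, make one excursion in each gap that has impulses of node 1. It runs from the first of these impulses to the last.
- If $\sigma=L$, make a separate excursion of zero duration for each impulse of node 1.

In all cases (11) is an equality, and all waits at node 2 before time $T$ have rate $c$. There are at most $q$ excursions unless $\ell=0$. The value of the route is thus at least $-\Delta_{p,q}>0$, and Lemma 1(b) applies.

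Finally, a reversal of (9) makes some $\Delta_{p,q}$ negative. If $a_2>\ell$, take $p=\lfloor q\tau_2/\tau_1\rfloor$ with $q$ large. Otherwise take $q=1$ with $p$ large. □

**Corollary 1.** *For any coprime $p>q\ge1$ there are data and dwell times for which (10) is reversed for this pair and all other inequalities of Theorem 4 hold. The set of data and dwell times that are safe for $n=2$ cannot be described by a finite formula built from arithmetic operations, $\exp$, $\ln$, inequalities, real constants, logical connectives and quantifiers over the reals.*

*Proof.* For $R>1$, $\varepsilon>0$ and $0<\kappa<1$, take

$$\tau_1=1,\quad\tau_2=R,\quad c_1=c_2=2+\varepsilon,\quad a_1=1,$$

$$L=\kappa+(1+\varepsilon)R-1,\quad a_2=L+R,\quad\gamma_{12}=\gamma_{21}=e^{-L/2}.$$

Then (8) and (9) hold, and (10) becomes

$$\kappa<|p-qR|+\varepsilon\max\{p,qR\}. \tag{12}$$

Let $R=p_0/q_0$ in lowest terms, and let $\kappa=\tfrac32\varepsilon p_0$ with $\varepsilon$ so small that $\kappa<1/q_0$. Inequality (12) is reversed for $(p_0,q_0)$ and holds for its higher multiples. For all other pairs it holds because $|p-qR|\ge1/q_0$. This proves the first claim.

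Now let $Q$ be the set of $R>1$ for which there is $B>0$ such that the choice $\kappa=B\varepsilon$ is unsafe for all small $\varepsilon>0$. We have just seen that $Q$ contains every rational $R>1$. Let $R$ be irrational. Then (12) holds whenever $\max\{p,qR\}>B$, and it holds for the finitely many remaining pairs once $\varepsilon$ is small. Hence $Q=\mathbb Q\cap(1,\infty)$.

A formula for safety would give a formula for $Q$. But every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals (Wilkie, 1996). □

**Example 2.** Example 2 of Dashkovskiy and Feketa (2016) has the data $a_1=\ln3$, $a_2=\ln2$, $c_1=1+\delta$, $c_2=1$ and $L=\ln(1+\delta)$. Let $0<\delta\le1$ and $\tau_1=\tau_2=\tau$. Condition (1) requires $\tau>\ln6$.

For $\tau\ge1$ we have $\sigma=L$, $\ell=0$ and $A>0$. Inequality (9) reads $A+a_2<\tau$, and it implies (8) and (10). Since $A+a_2\ge\ln3>1$, the critical dwell time of these data is exactly $\tau^*=\ln\big(6/(1+\delta)\big)$. □

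## 7. Discussion and Conclusion

The additive condition makes two simplifications. It sums the jumps of all subsystems, which costs up to a factor $n$, and it uses the slowest flow rate, which costs up to a factor $\chi$. Theorems 1 and 2 show that, under ETH, the best worst-case factor attainable in polynomial time for a common dwell time has order $\chi n/\log n$. Knowing the complete linear model does not remove the lower bound. Theorem 3 excludes a polynomial improvement in $n$ by small LMIs of the stated form, whatever the status of ETH. It does not cover inequalities containing products of jump rates and decision variables. Theorem 2 applies to those whenever they can be decided in polynomial time.

For two subsystems the loss can be removed. The exact condition, however, has a separate indispensable inequality for every rational ratio of the dwell times greater than one.

The lower bounds also apply to conditions for different or average dwell times, once these are specialized to the classes $\mathcal S(\tau)$. The matching upper bound has been proved only for a common minimum dwell time, and we do not know whether it extends to arbitrary $\tau_1,\dots,\tau_n$. Unstable flows compensated by stabilizing impulses, and nonlinear gains, have not been treated here.
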